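\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\St}{\operatorname{St}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\begin{frontmatter}

\title{Dimension-Free Bounds for Interpolation Using Shuffled Linear and
Polynomial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Shuffled Linear Model (SLM) is a sum of linear models with random Gaussian
weights. This paper studies how many local models are needed to fit arbitrary
targets exactly on a given finite set of inputs, when the local models are
polynomials of degree at most $d\ge1$. Let $R$ be the least number of parts into
which the inputs can be split so that one such polynomial can fit arbitrary
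targets on each part. At least $R$ local models are always needed, and for every
$d$ and $R$ there are inputs, in a dimension depending on $d$ and $R$, that need
exactly $(d+1)(R-1)+1$. Conversely, $5dR$ random local models suffice with
probability one, for every set of inputs in every dimension. The worst case is
therefore of order $dR$. For the SLM itself, the required number lies between
$R$ and $5R$ on every data set, and training the Gaussians saves at most a factor
ten. The best constant is not determined.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A common way to measure the strength of a model is to ask how large it must be
to fit $N$ samples exactly. For an Extreme Learning Machine (ELM), which has
random hidden nodes and constant output weights, the answer is $N$
nodes~\cite{huang}. Bliek~\cite{bliek} replaced the constants by linear models,
obtaining the Shuffled Linear Model (SLM), and stated that $N/(n+1)$ local models
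suffice whenever the inputs affinely span $\R^n$. This suggests that every added
output parameter fits one more sample, and that local models of higher degree
would continue the gain.

This paper determines, up to an absolute constant, how far that principle goes.
A first limit is clear: if many inputs lie on a line, each linear model has only
two useful parameters there. The statement in~\cite{bliek} thus needs a further
hypothesis, and parameters have to be counted on every subset of the inputs. This
gives a lower bound $R$, called the covering number below. It will be shown that
for local models of degree $d\geq1$, even this corrected count can be too small
by a factor arbitrarily close to $d+1$. The main theorem is that it is never too
small by more than a factor $5d$. The only assumption on the inputs is that they
are distinct, and the bound has no term that depends on $n$ or $N$ other than
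through $R$.

Counts of order $N/n$ are known for neural networks with well-placed inputs.
Bubeck et al.~\cite{bubeck} treat ReLU networks with inputs in general position.
Madden and Thrampoulidis~\cite{madden} treat analytic activations with generic
inputs, by computing the rank of a matrix very similar to that of the SLM. Grids,
binary features and categorical features are usually neither generic nor in
general position.

For integer inputs, equal widths and $d=1$, the question is equivalent to a
question on secant varieties of toric varieties. Draisma~\cite{draisma} and
Laface, Massarenti and Rischter~\cite{laface} bound their dimensions from below
when the points can be suitably separated into simplices. The closest work is
that of Mohammadi, Sidman and Theran~\cite{mst}. Their Sub-union Theorem contains
the lower bound $R$ in this setting, and they show that the corresponding count
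can fail. The main theorem here gives a converse up to a factor five. For matrix
completion patterns, a converse up to a factor two follows from deleting vertices
of low degree, see~\cite{bbs}. No constant-factor converse for arbitrary point
sets appears to have been published.

Section~\ref{sec:SLM} recalls the SLM, and Section~\ref{sec:R} defines the
covering number. The lower bounds and the main theorem are proved in
Section~\ref{sec:main}. Section~\ref{sec:int} translates them to fuzzy models,
neural networks and toric varieties, and Section~\ref{sec:concl} concludes.

\section{SLM summary}\label{sec:SLM}

Let $X\subset\R^n$ be a set of $N\ge1$ inputs. Fix $d\ge1$, and let $\Pi_d$ be
the space of real polynomials of total degree at most $d$.

\begin{definition}
A \emph{shuffled model of degree $d$} with $h$ local models is a function
\begin{equation}\label{eq:model}
 \sum_{i=1}^h g_i(x)\theta_i(x),\qquad
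 g_i(x)=e^{-b_i\|x-a_i\|^2},\quad \theta_i\in\Pi_d .
\end{equation}
The centres $a_i\in\R^n$ and widths $b_i>0$ are drawn from a distribution with a
joint density, and only the $\theta_i$ are trained.
\end{definition}

The SLM is the case $d=1$. Outputs are taken to be scalar, since vector outputs
are fitted one coordinate at a time with the same weights $g_i$.

Let $K$ be the matrix whose rows are indexed by $X$ and whose columns are the
functions $g_i\theta$, where $\theta$ runs over the monomials in $\Pi_d$. All
targets can be fitted exactly if and only if $K$ has rank $N$. Each minor of $K$
is real analytic on the connected parameter domain, so it vanishes either
everywhere or only on a null set. Hence $K$ takes its largest possible rank with
probability one.

\begin{definition}
The \emph{interpolation number} $h^*(X)$ is the least $h$ for which $K$ has rank
$N$ with probability one or, equivalently, for at least one choice of centres and
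widths.
\end{definition}

\section{Proposed measure}\label{sec:R}

For $S\subseteq X$, let $r(S)$ be the dimension of the restriction of $\Pi_d$ to
$S$. Call $S$ \emph{independent} if $r(S)=|S|$. For $d=1$, the number $r(S)$ is
one more than the dimension of the affine hull of $S$, and independence is affine
independence.

\begin{definition}
The \emph{covering number} of $X$ in degree $d$ is
\begin{equation}\label{eq:R}
 R=\max_{\emptyset\ne S\subseteq X}\left\lceil \frac{|S|}{r(S)}\right\rceil .
\end{equation}
\end{definition}

By Edmonds' matroid partition theorem~\cite{edmonds}, $R$ is also the least
number of independent sets into which $X$ can be partitioned. For $d=1$ and
inputs in general position, $R=\lceil N/(n+1)\rceil$.

\section{Interpolation capabilities of shuffled models}\label{sec:main}

The lower bounds are given first. They are followed by six lemmas, which lead to
the matching upper bound.

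\subsection{Lower bounds}

The first theorem is a parameter count, and holds for every data set.

\begin{thm}\label{thm:count}
Let $X$ have covering number $R$. Then $h^*(X)\ge R$. If $h<R/2$, the targets
that (\ref{eq:model}) can fit form a null set in $\R^X$, even when the centres and
widths are trained as well.
\end{thm}

\begin{proof}
Choose $S$ with $|S|>(R-1)r(S)$. The rows of $K$ indexed by $S$ have rank at most
$h\,r(S)$, which proves the first claim.

Let the affine hull of $S$ have dimension $e$, so that $e+1\le r(S)$. Projecting
$a_i$ orthogonally onto this hull changes $g_i$ on $S$ by a constant factor, which
can be absorbed in $\theta_i$. The outputs on $S$ therefore depend smoothly on
$h(r(S)+e+1)\le2h\,r(S)$ real parameters. If $2h<R$, this is less than $|S|$, and
the outputs form a null set in $\R^S$.
\end{proof}

The next theorem shows that the count is not the only obstruction. Its inputs are
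all combinations of $d+1$ categorical variables, in the usual binary coding.

\begin{thm}\label{thm:example}
Let $d\ge1$ and $R\ge2$, and put $M=(d+1)(R-1)+1$ and $n=(d+1)(M-1)$. There is a
set $X\subseteq\{0,1\}^n$ of $M^{d+1}$ inputs that affinely spans $\R^n$, has
covering number $R$, and satisfies
\begin{equation}\label{eq:rank}
 \operatorname{rank}K=M^{d+1}-(M-h)^{d+1},\qquad 1\le h\le M,
\end{equation}
with probability one. In particular, $h^*(X)=(d+1)(R-1)+1$.
\end{thm}

\begin{proof}
Let $\Delta\subset\R^{M-1}$ consist of the origin and the $M-1$ standard basis
vectors, and let $X=\Delta^{d+1}$. The coordinates fall into $d+1$ groups, and
$\R^X=(\R^\Delta)^{\otimes(d+1)}$. Every monomial in $\Pi_d$ misses at least one
group, and every function on $\Delta$ is the restriction of an affine function.
So the restriction of $\Pi_d$ to $X$ is spanned by the product tensors with at
least one constant factor. In particular, $r(X)=M^{d+1}-(M-1)^{d+1}$.

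Each weight is a product $g_i=g_i^{(0)}\otimes\dots\otimes g_i^{(d)}$ of positive
functions on $\Delta$. Put $G_s=\spn(g_1^{(s)},\dots,g_h^{(s)})$. The column space
of $K$ is spanned by the product tensors whose $s$-th factor lies in $G_s$ for
some $s$. This is the kernel of the quotient map
\[
 (\R^\Delta)^{\otimes(d+1)}\longrightarrow\bigotimes_{s=0}^d(\R^\Delta/G_s).
\]
Since $\dim G_s\le h$, the rank is at most the value in (\ref{eq:rank}). For
$b_i=1$, the centre can be chosen so that each $g_i^{(s)}$ is proportional to any
prescribed positive function on $\Delta$. All $G_s$ can thus have dimension $h$,
and (\ref{eq:rank}) follows.

It remains to find the covering number. Permuting $\Delta$ separately in each
factor gives a group that acts transitively on $X$ and preserves independence.
Take an independent set of size $r(X)$. On average, its images under the group
meet a given set $S$ in $|S|r(X)/N$ points. Hence $r(S)\ge|S|r(X)/N$, and the
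maximum in (\ref{eq:R}) is attained at $X$. Bernoulli's inequality gives
\[
 1-\frac{d+1}{M}\le\Bigl(1-\frac1M\Bigr)^{d+1}
 \le\Bigl(1+\frac{d+1}{M-1}\Bigr)^{-1}=1-\frac1R .
\]
The middle term is $1-r(X)/N$. So $R-1<M/(d+1)\le N/r(X)\le R$, as required.
\end{proof}

For $R=1$, a single input gives the same formula for $h^*$. For $d=1$, the value
in (\ref{eq:rank}) is the classical dimension of the set of $M\times M$ matrices
of rank at most $h$. For larger $d$, the kernels above are the spaces that define
the slice rank of a tensor~\cite{sawintao}.

The smallest case has nine inputs that affinely span $\R^4$. Two linear models
have ten parameters, and every subset passes the count, but $K$ has rank at most
eight. Lemma~3 and Theorem~2 of~\cite{bliek} therefore remain false when
overfull subspaces are excluded and $N/(n+1)$ is rounded up. The step that fails
there is the deletion of rows from a Kronecker product, which need not preserve
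full rank.

\subsection{Necessary lemmas}

From here on, $X$ is arbitrary with covering number $R$, and $D=dR$.

Let $c_1,\dots,c_n$ be indeterminates, let $\F=\R(c_1,\dots,c_n)$, and put
$v(x)=c\cdot x$. The function $v$ takes distinct values at distinct inputs. For a
nonempty set $S\subseteq X$, the space $\F^S$ carries the pointwise product and
the bilinear form $\sum_{x\in S}f(x)f'(x)$. The product $AB$ of two subspaces is
the span of the products of their elements. Three subspaces of $\F^S$ will be
used:
\[
 V=\spn_\F\Pi_1|_S,\qquad L=\spn_\F\Pi_d|_S,\qquad
 P_k=\spn_\F(1,v,\dots,v^k).
\]
They all contain $1$, and they satisfy $L=V^d$, $\dim L=r(S)$ and
$P_kP_l=P_{k+l}$. The set $S$ will be clear from the context.

The first lemma lets the centres merge along a line.

\begin{lemma}\label{lem:limit}
If $LP_{h-1}=\F^X$, then $h^*(X)\le h$.
\end{lemma}

\begin{proof}
The matrix with columns $v^k\theta$, for $k<h$ and monomials $\theta\in\Pi_d$, has
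an $N\times N$ minor that is a nonzero polynomial in $c$. Substitute a real vector
$c$ at which it does not vanish. Take $b_i=1$ and $a_i=(i-1)\epsilon c/2$, with
$\epsilon>0$. After scaling the rows and columns of $K$, the weights become
$e^{(i-1)\epsilon v}$. These have the same span as $1,w,\dots,w^{h-1}$, where
$w=(e^{\epsilon v}-1)/\epsilon$. As $\epsilon\to0$, we have $w\to v$. So $K$ has
rank $N$ for small $\epsilon$.
\end{proof}

For integers $i,k\ge0$, define
\[
 T_{i,k}=\{q\in\F^S:\ qL^i\subseteq LP_k\}.
\]
These spaces decrease with $i$ and increase with $k$, and $T_{0,k}=LP_k$.

\begin{definition}
An \emph{$(m,k)$-multiplier} on $S$ is a nonzero element of $T_{m,k}$. For
integers $p\ge1$ and $H\ge0$, a nonempty set $S\subseteq X$ is
\emph{$(p,H)$-deficient} if some $\mu\in\F^S$ without zero entries is orthogonal
to $L^pP_H$.
\end{definition}

A deficient set remains deficient when $p$ or $H$ is lowered. The aim is to rule
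out $(1,5D-1)$-deficient sets. Lemmas~\ref{lem:diff} and~\ref{lem:exist} produce
multipliers, whose degree $k$ becomes smaller as $p$ grows. Lemma~\ref{lem:trade}
uses a multiplier to raise $p$, at a cost $k$ in $H$. Lemma~\ref{lem:descent}
alternates these two steps until it reaches a case excluded by
Lemma~\ref{lem:base}.

The next proof differentiates with respect to the parameters $c$ to lower a
multiplicity. This device is familiar from work on Seshadri
constants~\cite{ekl}.

\begin{lemma}\label{lem:diff}
If $T_{m,k}=0$ on $S$, then
\[
 \sum_{i=0}^{m-1}\dim T_{i,k}\ \ge\ \frac{(k+1)|S|}{D}.
\]
\end{lemma}

\begin{proof}
Let $t$ be a new indeterminate, and let $E_0$ be the space of polynomials
$\nu=\sum_{s=0}^ku_st^s$ with $u_s\in L$. Its dimension is $(k+1)r(S)$. For
$x\in S$, write $\nu_x=\sum_su_s(x)t^s\in\F[t]$. Let $E_j$ consist of those
$\nu\in E_0$ for which
\begin{equation}\label{eq:factor}
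 \nu_x=(t-v(x))^j\,\psi_x,\qquad \psi_x\in\F[t],
\end{equation}
for every $x\in S$. Define $\pi_j:E_j\to\F^S$ by $\pi_j(\nu)(x)=\psi_x(v(x))$, and
let $Q_j$ be its image. The kernel of $\pi_j$ is $E_{j+1}$, and $E_{k+1}=0$. Hence
\begin{equation}\label{eq:sum}
 \sum_{j\ge0}\dim Q_j=(k+1)r(S),\qquad Q_0=LP_k .
\end{equation}

Since $L$ has a basis of real vectors, each derivation
$\partial_l=\partial/\partial c_l$ maps $E_0$ into itself. So does
$\partial_t=\partial/\partial t$. Let $j\ge1$ and $\nu\in E_j$, and let $x_l$
denote the $l$-th coordinate of $x$. Differentiating (\ref{eq:factor}) gives
\begin{align*}
 \partial_l\nu_x&=(t-v(x))^{j-1}\bigl(-jx_l\psi_x+(t-v(x))\,\partial_l\psi_x\bigr),\\
 \partial_t\nu_x&=(t-v(x))^{j-1}\bigl(j\psi_x+(t-v(x))\,\partial_t\psi_x\bigr).
\end{align*}
Both derivatives lie in $E_{j-1}$, and their images under $\pi_{j-1}$ are
$-jx_l\pi_j(\nu)$ and $j\pi_j(\nu)$. Therefore $VQ_j\subseteq Q_{j-1}$, and by
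induction $V^jQ_j\subseteq LP_k$.

Since $L^{\lfloor j/d\rfloor}\subseteq V^j$, it follows that
$Q_j\subseteq T_{\lfloor j/d\rfloor,k}$. By (\ref{eq:sum}) and $T_{m,k}=0$,
\[
 (k+1)r(S)\le d\sum_{i=0}^{m-1}\dim T_{i,k}.
\]
The lemma now follows from $r(S)\ge|S|/R$.
\end{proof}

The next lemma uses the version of Kneser's theorem due to Mirandola and
Z\'emor~\cite[Thm.~3.3 and Lemma~2.7]{mz}, which holds over any field. For a
subspace $U\subseteq\F^S$, let $\St(U)=\{f\in\F^S:fU\subseteq U\}$. This space is
spanned by the indicator functions of the blocks of a partition of $S$. For
nonzero subspaces $A$ and $B$,
\begin{equation}\label{eq:kneser}
 \dim AB\ge\dim A+\dim B-\dim\St(AB).
\end{equation}

\begin{lemma}\label{lem:exist}
Let $m\ge2$. Every $(p,mD)$-deficient set has an
$(m,\lceil D/p\rceil)$-multiplier.
\end{lemma}

\begin{proof}
Suppose that $S$ is such a set and has no such multiplier. Write
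$D=k_1+\dots+k_p$ with integers $0\le k_s\le\lceil D/p\rceil$, so that
$T_{m,k_s}=0$ for all $s$. Put $A_s=LP_{k_s}$ and $W_s=T_{1,k_s}$. By
Lemma~\ref{lem:diff},
\begin{equation}\label{eq:AW}
 \dim A_s+(m-1)\dim W_s\ge\frac{(k_s+1)|S|}{D}.
\end{equation}
By definition, $P_{k_s}\subseteq W_s$ and $LW_s\subseteq LP_{k_s}$. So
$LW_s=LP_{k_s}$, and
\[
 U:=\prod_{s=1}^pA_sW_s^{m-1}=L^pP_{mD}.
\]
Because $S$ is deficient, $U$ contains no indicator function of a single point.

Let $\kappa=\dim\St(U)$, and let $J$ be one of the $\kappa$ blocks. Then $U$
contains $\mathbf 1_JP_{mD}$. If $|J|\le mD+1$, Lagrange interpolation in $v$
would give the indicator function of a point. Every block therefore has more than
$mD$ points, and $\kappa\le|S|/(mD)$.

The space $U$ is a product of $mp$ nonzero factors, and the stabiliser of every
partial product is contained in $\St(U)$. Applying (\ref{eq:kneser}) $mp-1$ times
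and summing (\ref{eq:AW}) gives
\[
 \dim U\ge\frac{(D+p)|S|}{D}-mp\,\frac{|S|}{mD}=|S|.
\]
So $U=\F^S$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:trade}
Let $S$ be $(p,H)$-deficient, let $q$ be an $(m,k)$-multiplier on $S$ with
$m\ge2$, and let $S'$ be the support of $q$. Then $S'$ is
$(p+s(m-1),H-sk)$-deficient for every integer $s\ge1$ with $sk\le H$.
\end{lemma}

\begin{proof}
For $a\ge1$ we have $qL^{a+m-1}\subseteq L^aP_k$. Using this $s$ times gives
\[
 q^sL^{p+s(m-1)}P_{H-sk}\subseteq L^pP_H .
\]
If $\mu$ shows that $S$ is deficient, then $\mu q^s$ is orthogonal to
$L^{p+s(m-1)}P_{H-sk}$. Its support is exactly $S'$, so its restriction to $S'$
is the required vector.
\end{proof}

The following use of Edmonds' theorem is adapted from Nagel and
Trok~\cite[Thm.~4.6]{nt}.

\begin{lemma}\label{lem:base}
No subset of $X$ is $(D,D)$-deficient.
\end{lemma}

\begin{proof}
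Let $y\in S\subseteq X$, and partition $S$ into at most $R$ independent sets. Let
$I$ be one of them. Extend $\{y\}$ to a maximal independent subset $I'$ of
$I\cup\{y\}$. Since $|I'|\ge|I|$, at most one point $x'$ of $I$ is missing from
$I'$. Choose an element of $L$ that equals one at $y$ and zero on the rest of
$I'$, and multiply it by $v-v(x')$ if $x'$ exists. The result lies in $LP_1$, is
nonzero at $y$, and vanishes on $I\setminus\{y\}$.

The product of these functions over all parts is a nonzero multiple of the
indicator function of $y$, and it lies in $L^RP_R\subseteq L^DP_D$. Every vector
orthogonal to $L^DP_D$ therefore vanishes at $y$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $k\ge2$ and $H\ge2D$. If a $(p,H)$-deficient set has a $(2,k)$-multiplier,
then
\[
 H+2p<\tfrac72D+3(k-2).
\]
\end{lemma}

\begin{proof}
The proof is by induction on $k$, for all sets and all $p$ and $H$ at once. Let
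$S$ be the set, let $S'$ be the support of the multiplier, and suppose that
\begin{equation}\label{eq:budget}
 H+2p\ge\tfrac72D+3(k-2).
\end{equation}

First let $k=2$. Lemma~\ref{lem:base} gives $p<D$. For $s=D-p$, inequality
(\ref{eq:budget}) gives $H-2s\ge\frac32D$. By Lemma~\ref{lem:trade}, the set $S'$
is $(D,D)$-deficient, contrary to Lemma~\ref{lem:base}.

Now let $k\ge3$, and put $k'=\lceil2k/3\rceil$ and $p'=\lceil D/k'\rceil$. Then
\[
 2\le k'<k,\qquad k\le\tfrac32k',\qquad 3(k'-2)\le2(k-2).
\]
Since $\lceil D/p'\rceil\le k'$, Lemma~\ref{lem:exist} shows that every
$(p',2D)$-deficient set has a $(2,k')$-multiplier. If $p\ge p'$, this applies to
$S$, and (\ref{eq:budget}) contradicts the induction hypothesis for $k'$.

Otherwise, put $s=p'-p\ge1$. From $(p'-1)k'<D$ it follows that
\[
 sk=(p'-1)k-(p-1)k\le\tfrac32D-2(p-1).
\]
Together with (\ref{eq:budget}), this gives
\[
 H-k\ge H-sk\ge2D+3(k-2)-2\ge2D .
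\]
By Lemma~\ref{lem:trade}, the set $S'$ is $(p',2D)$-deficient, so it has a
$(2,k')$-multiplier. Lemma~\ref{lem:trade} with $s=1$ shows that the same set
$S'$ is also $(p+1,H-k)$-deficient. However,
\[
 (H-k)+2(p+1)\ge\tfrac72D+2(k-2)\ge\tfrac72D+3(k'-2),
\]
which contradicts the induction hypothesis for $k'$.
\end{proof}

\subsection{A matching upper bound}

The main theorem shows that the inputs of Theorem~\ref{thm:example} are the worst
possible, up to an absolute constant.

\begin{thm}\label{thm:main}
Let $d\ge1$, and let $X\subset\R^n$ be any finite set with covering number $R$ in
degree $d$. Then
\[
 R\le h^*(X)\le5dR .
\]
In particular, with probability one, a shuffled model of degree $d$ with $5dR$
local models can fit all targets on $X$ exactly by linear regression.
\end{thm}

\begin{proof}
The lower bound is part of Theorem~\ref{thm:count}. For the upper bound, by
Lemma~\ref{lem:limit} it suffices to prove
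\begin{equation}\label{eq:span}
 LP_{5D-1}=\F^X .
\end{equation}
If this fails, some nonzero vector is orthogonal to $LP_{5D-1}$, and its support
$S$ is $(1,5D-1)$-deficient. Since $5D-1\ge4D$, Lemma~\ref{lem:exist} gives a
$(4,D)$-multiplier on $S$. Let $S'$ be its support. By Lemma~\ref{lem:trade} with
$s=1$ and $s=2$, the set $S'$ is both $(4,4D-1)$-deficient and
$(7,3D-1)$-deficient.

Since $3D-1\ge2D$, Lemma~\ref{lem:exist} gives a $(2,k)$-multiplier on $S'$, with
$k=\max(2,\lceil D/7\rceil)$. Here $k-2\le D/7$. Lemma~\ref{lem:descent} with
$p=4$ and $H=4D-1$ now yields
\[
 4D+7<\tfrac72D+\tfrac37D<4D .
\]
This contradiction proves (\ref{eq:span}).
\end{proof}

Theorems~\ref{thm:count} and~\ref{thm:main} also limit what a better training
method can achieve. On any data set, an SLM with trained centres and widths needs
at least $R/2$ local models to fit all targets, while $5R$ random ones suffice.

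\subsection{Proposed algorithm}

The size of the model can be chosen before any weights are drawn.
\begin{enumerate}
\item Compute $R$ by the matroid partition algorithm~\cite{edmonds}, applied to
the vectors of monomials of degree at most $d$ evaluated at the inputs.
\item Draw $5dR$ centres and widths, and form $K$.
\item Apply the pseudo-inverse of $K$ to the targets, as in~\cite{bliek}.
\end{enumerate}
In exact arithmetic, the training error is zero with probability one. No claim is
made about the condition number of $K$.

\section{Interpretation of the results}\label{sec:int}

\subsection{Fuzzy model interpretation}

A shuffled model of degree $d$ is a Takagi--Sugeno model~\cite{ts} with Gaussian
membership functions, multiplication as the conjunction, and polynomial
consequents. Normalising the weights only scales the rows of $K$, so
Theorem~\ref{thm:main} bounds the number of random rules in the normalised model
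too. The upper bound on the rank in Theorem~\ref{thm:example} uses only that each
weight is a product over the coordinates. On those inputs, any fixed rule base
with this conjunction needs at least $(d+1)(R-1)+1$ rules to fit all targets,
whatever its membership functions are.

\subsection{Neural network interpretation}

For $d=1$, equation (\ref{eq:span}) also controls the Jacobian of a network with
one hidden layer. The passage from a Jacobian to exact interpolation by doubling
the width is taken from~\cite{bubeck,madden}.

\begin{cor}
Let $\phi:\R\to\R$ be real analytic and not a polynomial, and let $X$ be a union
of $R$ affinely independent sets. Then networks
$\sum_i\beta_i\phi(a_i\cdot x+b_i)$ with $10R$ trained hidden nodes can fit all
targets on $X$.
\end{cor}

\begin{proof}
Put $h=5R$. By (\ref{eq:span}), a real vector $c$ can be chosen as in
Lemma~\ref{lem:limit}. Choose $b$ at which no derivative of $\phi$ vanishes, which
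excludes only countably many values. Let $\Phi$ send the parameters
$\omega=(a_i,b_i)_{i\le h}$ to the function $\sum_i\phi(a_i\cdot x+b_i)$ on $X$.

Let $\omega_0$ be given by $a_i=(i-1)\epsilon c$ and $b_i=b$. The image of the
Jacobian at $\omega_0$ is spanned by the functions
$\theta\,\phi'(b+(i-1)\epsilon v)$ with $\theta\in\Pi_1$. For $k<h$, the $k$-th
difference in $i$, divided by $\epsilon^k$, tends to
$\phi^{(k+1)}(b)\,\theta v^k$. So for small $\epsilon$ the Jacobian is surjective,
and the image of $\Phi$ contains a neighbourhood of $\Phi(\omega_0)$. Every target
is then of the form $(\Phi(\omega)-\Phi(\omega_0))/\delta$ for some $\omega$ and
some $\delta>0$. This is a network with $2h$ nodes.
\end{proof}

\subsection{Geometric interpretation}

For integer inputs, $X$ can be read as the set of exponents of a sparse
polynomial.

\begin{cor}
Let $X\subset\mathbb Z^n$ be finite, with covering number $R$ in degree $d\ge1$.
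No nonzero Laurent polynomial with exponents in $X$ has multiplicity at least
$d+1$ at $5dR$ general points of $(\mathbb C^*)^n$. For $d=1$, the least $h$ for
which the $h$-th secant variety of the projective toric variety of $X$ fills
$\mathbb P^{N-1}$ lies between $R$ and $5R$.
\end{cor}

\begin{proof}
Applying the operators $z_l\,\partial/\partial z_l$ shows that $\sum_x\mu_xz^x$
has multiplicity at least $d+1$ at $z$ exactly when $\sum_x\mu_xz^x\theta(x)=0$
for all $\theta\in\Pi_d$. At the points $z=e^{2a_i}$, taken coordinatewise, the
matrix of these conditions is $K$ with all $b_i=1$, up to scaling of rows and
columns. By (\ref{eq:span}) and the proof of Lemma~\ref{lem:limit}, it has rank
$N$ for some $5dR$ points, and hence for general points.

For $d=1$, the same matrix at $h$ general points has rank equal to the dimension
of the cone over the $h$-th secant variety, by Terracini's lemma. The lower bound
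follows from the row count in Theorem~\ref{thm:count}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For every finite data set, the number of random local models that an SLM needs
for exact interpolation is within a factor five of the least number of affinely
independent sets that cover the inputs. For local models of degree $d\ge1$, the
largest interpolation number over all dimensions and all data sets with covering
number $R$ lies between $(d+1)(R-1)+1$ and $5dR$. For $R\ge2$, the worst-case loss
against the parameter count is thus of order $d$.

The best constant remains open. In particular, it is not decided here whether
$2R-1$ linear models always suffice.

\end{document}
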